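# Multitask LQG Control with Shared Dynamics: Exact Controller Order and History-Length Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a common linear time-invariant controller needs for linear quadratic Gaussian (LQG) tasks that share a plant but have different positive definite noise covariances and cost matrices. With $n$ states, $n$ inputs, and $n$ outputs, one task needs at most $n$ controller states. We show that the average-cost optimum has order $2n^2-n$ for almost every pair of tasks and $2n^3-n$ for almost every collection of three or more, and that these values are never exceeded. The formulas extend to all dimensions. Cubic order can also be necessary for approximation. We construct three tasks, with polynomially conditioned weights, for which one controller is nearly optimal on every task, while all controllers below a cubic order threshold have a large average optimality gap. For shared dynamics, the worst-case input-output history length is therefore quadratic in the dimension. When the weights agree up to a constant factor, a history linear in the state dimension suffices for any fixed relative accuracy.

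## I. Introduction

A controller deployed across a fleet must cope with units that face different disturbances and serve different objectives. Toso, Fallah, Stamouli, Pappas, and Anderson [1] formalize this as multitask LQG control. They learn one linear gain on the last $p$ inputs and outputs, and bound its task-specific optimality gaps by a measure of heterogeneity. Following [2], they choose $p$ so that the history encodes each task's $n_x$-dimensional Kalman estimate.

No refinement of the heterogeneity measure can certify a smaller gap than the best controller with history $p$ attains. That gap has two possible causes. The tasks may conflict, so that no common linear controller serves them all. Alternatively, a good common controller may exist but need a longer history. We show that the second cause can account for almost the entire gap, even when all tasks have the same dynamics.

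**Contributions.** All results concern linear time-invariant (LTI) controllers and tasks that share a plant with $n_x$ states, $n_u$ inputs, and $n_y$ outputs.

- We compute the generic and worst-case order of the optimal common controller. It is $n_x(n_u+n_y-1)$ for two tasks, and $n_x\big((n_u+n_y)\min\{n_u,n_y\}-1\big)$ for any larger number. A history of length $n_x(n_u+n_y)+1$ always attains the optimum (Theorem IV.1).
- For a family of dimensions with $n_x\gtrsim n_u\asymp n_y$, we show that both bounds are tight up to absolute constants even for approximation. There are three tasks whose gaps can all be made at most $\varepsilon$, but whose average gap is at least $1/\varepsilon$ under any controller with a small fixed fraction of this memory (Theorem V.1).
- If all weights lie within a factor $\kappa$ of a reference, a history of length $O(n_x\kappa\log(2\kappa/\varepsilon))$ gives relative error $\varepsilon$ (Theorem V.2). Examples like the preceding one therefore need heterogeneous weights.

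Complete proofs appear in the appendix.

**Related Work.** With shared dynamics, multitask LQG is a multiobjective $\mathcal H_2$ problem. The closest work is that of Khargonekar and Rotea [3], who obtain finite-dimensional Pareto-optimal controllers through the Youla parameterization and Kronecker products. Bernhardsson and Johansson [4] simplify this solution, particularly for controllers with one input or one output. Convexity, rationality of the optimum, and a polynomial upper bound on its order follow from that approach, and we do not claim them as new. To our knowledge, the exact order, its dependence on the number of tasks, and the lower bound for approximation are new.

Generic controller order has been determined for other problems, such as two-player decentralized control [5]. Recent work shows that memory helps stabilize plants with different dynamics [6], [7]. That mechanism is absent here, since a controller that stabilizes one of our tasks stabilizes all of them.

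**Notation.** We write $G^\sim(z)=G(1/z)^\top$. The space $\mathcal H_2$ consists of real square-summable series $\sum_{t\ge0}G_tz^{-t}$, with $\|G\|_2^2=\sum_t\|G_t\|_F^2$. Its complement $\mathcal H_2^\perp$ consists of series in $z,z^2,\ldots$, and $P_+$ is the projection onto $\mathcal H_2$. The order, or McMillan degree, $\deg G$ is the rank of the block Hankel matrix $[G_{a+b-1}]_{a,b\ge1}$. When all poles are simple, it is the sum of the ranks of the residues. We use $\chi_M$ for the characteristic polynomial of $M$, $e_a$ for coordinate vectors, and $\mathbf 1$ for the all-ones vector.

## II. Setup

Each of $N$ tasks evolves according to
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t .$$
In task $i$, the noises are independent, white, and Gaussian with covariances $W_i,V_i$. The cost $J_i(K)$ is the stationary mean of $y_t^\top Q_iy_t+u_t^\top R_iu_t$ under a proper finite-dimensional LTI controller $K$. It is infinite if the loop is not internally stable.

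**Definition II.1.** An *instance* consists of a stabilizable and detectable triple $(A,B,C)$ and positive definite *weights* $(W_i,V_i,Q_i,R_i)_{i=1}^N$. It is *minimal* if the triple is controllable and observable.

For fixed dimensions and $N$, the instances form an open subset $\Omega$ of a Euclidean space. This set is connected, because scaling $A$ to zero preserves stabilizability and detectability. Minimal instances are dense in it. Throughout,
$$d:=n_x(n_u+n_y),\qquad m:=\min\{n_u,n_y\}.$$

**Lifted controllers.** As in [1], a lifted controller with history $p$ has the form
$$u_t=\sum_{s=1}^{p}K^u_su_{t-s}+\sum_{s=0}^{p-1}K^y_sy_{t-s}. \tag{1}$$
Its order is at most $pn_u$.

**Heterogeneity bias.** Let $\hat J=\frac1N\sum_iJ_i$ and $J_i^\star=\min_KJ_i(K)$. Define
$$\mathrm{bias}_p:=\inf_{K\text{ of the form (1)}}\ \frac1N\sum_{i=1}^N\big(J_i(K)-J_i^\star\big),$$
and let $\mathrm{bias}_\infty$ be the same infimum over all controllers.

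**Remark II.1.** Our costs are those of the loop in which (1) is implemented. The analysis in [1] evaluates a lifted gain through an associated gain on each task's Kalman estimate, and the two evaluations can differ [2, Section II]. Our results limit any guarantee for the implemented controller. They make no claim about the inequalities for the associated gain.

> **Goal.** Find the order of the minimizer of $\hat J$, and the history length at which $\mathrm{bias}_p$ reaches, or approximates, $\mathrm{bias}_\infty$.

The cost is bilinear in $(Q_i,R_i)$ and $(W_i,V_i)$. If only one of these pairs varies, $\hat J$ is the cost of a single averaged task, and order $n_x$ suffices. The growth in order therefore requires heterogeneity in both estimation and control.

## III. The Optimal Closed Loop

Let $\Phi$ be the closed-loop map from $(w,v)$ to $(x,u)$. With $D_i=\operatorname{diag}(C^\top Q_iC,R_i)$ and $E_i=\operatorname{diag}(W_i,V_i)$,
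$$J_i(K)=\operatorname{tr}(Q_iV_i)+\|D_i^{1/2}\Phi E_i^{1/2}\|_2^2. \tag{2}$$
The memory of $K$ can be read from $\Phi$.

**Lemma III.1.** *Every stabilizing $K$ satisfies $\deg\Phi=n_x+\deg K$. If the entries of $\Phi$ have a common denominator of degree at most $\ell$, equivalently $\deg\operatorname{vec}\Phi\le\ell$, then a stabilizing lifted controller with history $\ell+1$ implements $K$.*

Choose $F,L$ such that $A_F=A+BF$ and $A_L=A+LC$ are Schur stable, and let $\Sigma$ be the union of their spectra. By the Youla parameterization [8], stabilizing controller transfer matrices correspond bijectively to stable proper rational $n_u\times n_y$ matrices $\Theta$, with
$$\Phi=\Phi^0+U\Theta Z, \tag{3}$$
$$U=\begin{bmatrix}(zI-A_F)^{-1}B\\ I+F(zI-A_F)^{-1}B\end{bmatrix},\qquad Z=\begin{bmatrix}C(zI-A_L)^{-1}& I+C(zI-A_L)^{-1}L\end{bmatrix}.$$
Here $\Phi^0$ has denominator $\chi_{A_F}\chi_{A_L}$. Moreover, $[-F\ \ I]\,U=I$ and $Z\,[-L^\top\ \ I]^\top=I$. Define
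$$\Gamma_i=U^\sim D_iU,\qquad \Lambda_i=ZE_iZ^\sim,\qquad \mathbb H(z)[X]=\sum_{i=1}^N\Gamma_i(z)X\Lambda_i(z).$$

On the unit circle, $\Lambda_i\succ0$ because $Z$ is onto. Also $\Gamma_i\succ0$. Indeed, if $Uf=(x,u)$ with $Cx=0$ and $u=0$, then $(zI-A)x=0$, so detectability gives $x=0$ and $f=0$. Thus $\hat J$ is a coercive quadratic in $\Theta\in\mathcal H_2$. Its unique minimizer $\Theta_\star$, with response $\Phi_\star$, is characterized by
$$\mathcal E:=\sum_iU^\sim D_i\Phi_\star E_iZ^\sim=\mathbb H[\Theta_\star]+\mathcal G\in\mathcal H_2^\perp, \tag{4}$$
where $\mathcal G=\sum_iU^\sim D_i\Phi^0E_iZ^\sim$. The operator $P_+\mathbb H$ is invertible, and $F,L$ can be held fixed locally. Hence the Markov parameters of $\Phi_\star$ are real-analytic functions on $\Omega$.

**Lemma III.2 (Closed-loop poles).** *The minimizer $\Theta_\star$ is rational and stable. There is a polynomial $\delta$ of degree at most $2d$, with coefficients real-analytic on $\Omega$, such that every minimal instance satisfies the following.*

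1. *$\delta(z)=z^{2d}\delta(1/z)$, and $\delta$ has exactly $d$ zeros in the open unit disk, counted with multiplicity.*
2. *In the disk and outside $\Sigma$, $\delta$ and $\det\mathbb H$ have the same zeros and multiplicities.*
3. *Every pole of $\Phi_\star$ is a zero of $\delta$.*
4. *Let $z_0$ be a simple zero in the disk, and choose $F,L$ with $z_0\notin\Sigma$. Then $\ker\mathbb H(z_0)$ is spanned by one matrix $X$. The pole of $\Phi_\star$ at $z_0$ is at most simple, and its residue is either zero or has the rank of $X$.*

The bound on the number of poles does not depend on $N$. What depends on $N$ is the rank of $X$.

**Lemma III.3 (Two tasks).** *For square complex matrices $\Gamma_i,\Lambda_i$, if $X\mapsto\Gamma_1X\Lambda_1+\Gamma_2X\Lambda_2$ is singular, then its kernel contains a matrix of rank one.*

This follows from the classical theory of generalized Sylvester equations [9]. With a third term, the kernel can be spanned by a matrix of full rank.

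## IV. Exact Order of the Common Controller

Let $K_\star$ be the controller corresponding to $\Theta_\star$.

**Theorem IV.1 (Exact order).** *Fix $n_x,n_u,n_y\ge1$ and $N\ge2$. Every instance satisfies*
$$\deg K_\star\le\begin{cases}d-n_x,&N=2,\\ dm-n_x,&N\ge3,\end{cases}$$
*with equality on an open subset of $\Omega$ of full Lebesgue measure. In every instance, a stabilizing lifted controller with history $d+1$ implements $K_\star$.*

*Proof outline.* The preceding lemmas give the upper bounds when $\delta$ has simple zeros, and continuity extends them. For equality, we construct two tasks for which all $d$ residues are nonzero. Adding a third task with small weights raises every residue to rank $m$, as a Cauchy determinant shows. See Appendix B.

Since (1) has order at most $pn_u$, we obtain nearly the exact history length.

**Corollary IV.1.** *Let $N\ge3$ and $n_u\le n_y$. For almost every instance, the least history $p_\star$ that implements $K_\star$ satisfies*
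$$d-n_x/n_u\le p_\star\le d+1 .$$
*In particular, $|p_\star-2n^2|\le1$ when $n_x=n_u=n_y=n$.*

## V. Performance Bounds for Short Histories

A high-order optimum might still have a good low-order approximation. The next result rules this out in the worst case.

**Theorem V.1 (Lower bound for approximation).** *There is an absolute constant $c$ with the following property. For all integers $n\ge16$, $k\ge1$ and all $\varepsilon\in(0,1)$, there is a minimal instance with*
$$N=3,\qquad n_u=32n,\qquad n_y=64n,\qquad n_x=32n(k+1),$$
*whose weights have eigenvalues in $[(nk/\varepsilon)^{-c},(nk/\varepsilon)^{c}]$, such that:*

1. *A lifted controller with history $k(n^2+1)$ satisfies $J_i(K)-J_i^\star\le\varepsilon$ for every task.*
2. *Every controller of order at most $kn^3/4$ has average optimality gap at least $1/\varepsilon$. In particular, $\mathrm{bias}_p\ge1/\varepsilon$ for $p\le kn^2/128$.*

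*Proof outline.* The plant is a delay line of length $k$. Two tasks force a closed-loop map to be nearly block diagonal, and the third imposes linear equations among its blocks. These equations pass a signal through all $n^2$ entries of one block, delaying it by $k$ at each entry. They then copy the result along the diagonal of another block. That block must approximate $z^{-kn^2}I_n$, whose $kn^3$ nonzero Hankel singular values all equal one. See Appendix C.

**Remark V.1 (Consequence for heterogeneity bounds).** For shared dynamics,
$$\mathrm{bias}_p=\mathrm{bias}_\infty\quad\text{whenever } p\ge d+1,$$
whereas the instances of Theorem V.1 have
$$\mathrm{bias}_\infty\le\varepsilon,\qquad \mathrm{bias}_p\ge1/\varepsilon\quad\text{whenever } p\le2^{-20}d .$$
Below this second threshold, any valid bound on the gaps of a lifted controller can exceed $\mathrm{bias}_\infty$ by an arbitrarily large factor. This holds for every heterogeneity measure and every learning algorithm. For large $n$, the threshold is far above the history $n_x+1$ that suffices for each task alone. We have not optimized the constants. By Theorem IV.1, no cubic order bound can hold with two tasks.

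When the weights are comparable, much shorter histories suffice.

**Theorem V.2 (Bounded heterogeneity).** *Suppose that $W_0\preceq W_i\preceq\kappa W_0$ for all $i$, with $W_0\succ0$ and $\kappa>1$, and that the same holds for $V_i,Q_i,R_i$ with references $V_0,Q_0,R_0$. For every integer $j\ge0$, some lifted controller with history $2n_x(j+2)+1$ satisfies*
$$\hat J(K)-\hat J(K_\star)\le4\kappa^2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2j}\hat J(K_\star).$$

*Proof outline.* We apply Chebyshev iteration to (4), preconditioned by the reference task. Each step adds at most $2n_x$ to the degree of a common denominator. See Appendix D.

## VI. Conclusions and Future Work

A history that represents each task's own optimal controller may be far too short for a good common controller. With shared dynamics, the generic optimal order increases with the second task, increases again with the third when $m>1$, and is constant thereafter. In the worst case, a constant fraction of this memory is needed for any approximation ratio.

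Two questions remain open here. One is whether two tasks with polynomially conditioned weights always admit near-optimal controllers of nearly linear order. The other is the sharp dependence on $\kappa$ in Theorem V.2.

## Appendix Roadmap

Appendix A proves the lemmas of Section III. Appendices B, C, and D prove Theorems IV.1, V.1, and V.2, respectively. We repeatedly use the fact that a real-analytic function on a connected open set either vanishes identically or is nonzero on an open set of full measure.

## Appendix A. Closed-Loop Analysis

### Proof of Lemma III.1

Take a minimal realization $(A_K,B_K,C_K,D_K)$ with state $\xi$. The state, input, and output matrices of $\Phi$ are
$$\mathcal A=\begin{bmatrix}A+BD_KC&BC_K\\B_KC&A_K\end{bmatrix},\qquad \begin{bmatrix}I&BD_K\\0&B_K\end{bmatrix},\qquad \begin{bmatrix}I&0\\D_KC&C_K\end{bmatrix}.$$
An unobservable eigenvector would have the form $(0,\xi)$, with $\xi$ an unobservable eigenvector of $A_K$. None exists, and the dual argument gives controllability. Hence $\deg\Phi=n_x+\deg K$.

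Under the second hypothesis, a monic polynomial of degree $\ell$ annihilates $\mathcal A$. Suppose $C_KA_K^s\xi=0$ for $0\le s<\ell$. The free motion from $(0,\xi)$ then has zero output for $\ell$ steps, hence forever, so $\xi=0$.

Thus the observability index of the controller is at most $\ell$. Consequently there is a deadbeat gain $L_K$ for which $\bar A=A_K+L_KC_K$ satisfies $\bar A^\ell=0$ [10]. Set
$$\hat\xi_t=\sum_{s=1}^{\ell}\bar A^{s-1}\big[(B_K+L_KD_K)y_{t-s}-L_Ku_{t-s}\big],\qquad u_t=C_K\hat\xi_t+D_Ky_t .$$
This has the form (1) with $p=\ell+1$. For any initial history it satisfies $\hat\xi_{t+1}=A_K\hat\xi_t+B_Ky_t$. So $(x,\hat\xi)$ follows the original stable loop, and the stored history is a finite window of that loop's signals. ∎

### Proof of Lemma III.2

By (4),
$$\Theta_\star=\mathbb H^{-1}[\mathcal E-\mathcal G]. \tag{5}$$
The rational functions $\mathbb H^{-1}$ and $\mathcal G$ are analytic near the circle, and $\mathcal E$ contains only positive powers of $z$. The coefficients of $\Theta_\star$ therefore decay geometrically, and (5) continues $\Theta_\star$ meromorphically through the disk. Hence it is rational and stable.

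Write
$$U=\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix}M_F,\qquad Z=M_L\begin{bmatrix}C(zI-A)^{-1}&I\end{bmatrix},$$
where $M_F,M_L$ are the last blocks of $U,Z$. Their determinants are $\chi_A/\chi_{A_F}$ and $\chi_A/\chi_{A_L}$. The map $X\mapsto M_FXM_L$ has determinant $(\det M_F)^{n_y}(\det M_L)^{n_u}$. So, with the degree-$d$ polynomial $\pi=\chi_{A_F}^{n_y}\chi_{A_L}^{n_u}$, the function
$$\Delta:=\pi\,\pi^\sim\det\mathbb H$$
does not depend on $F,L$. It is positive on the circle and has real coefficients, so $\Delta=\Delta^\sim$.

In the closed disk, $z^d\pi^\sim$ has no zeros and $\mathbb H$ is analytic outside $\Sigma$. For a minimal plant, pole placement moves $\Sigma$ away from any prescribed point. Hence $\delta:=z^d\Delta$ is analytic in the closed disk, and by symmetry it is a polynomial of degree at most $2d$. Its coefficients are Fourier coefficients of $\Delta$, which are real-analytic on all of $\Omega$. The argument principle gives statement 1, and the definition gives statement 2.

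Fix $z_0$ in the disk and choose $F,L$ with $z_0\notin\Sigma$. By uniqueness, this choice does not affect $\Phi_\star$. The functions $\mathcal E,\mathcal G,\mathbb H,\Phi^0,U,Z$ are analytic at $z_0$, so (3) and (5) give statement 3.

At a simple zero, $\ker\mathbb H(z_0)$ has dimension one and $\mathbb H^{-1}$ has a simple pole. By (4), the residue of $\Theta_\star$ lies in this kernel. Multiplication by the injective $U(z_0)$ and the surjective $Z(z_0)$ preserves rank, which proves statement 4. ∎

### Proof of Lemma III.3

Triangularize both pairs by the generalized Schur decomposition, with diagonal entries $\gamma_{ia}$ and $\lambda_{ib}$. The determinant of the map is a nonzero multiple of $\prod_{a,b}(\gamma_{1a}\lambda_{1b}+\gamma_{2a}\lambda_{2b})$.

If a factor vanishes, some $(\alpha,\beta)\ne0$ makes both $\alpha\Gamma_1+\beta\Gamma_2$ and $\beta\Lambda_1-\alpha\Lambda_2$ singular. Let $f$ be a right null vector of the first and $g^\top$ a left null vector of the second. For some $f',g'$,
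$$(\Gamma_1f,\Gamma_2f)=(\beta f',-\alpha f'),\qquad (g^\top\Lambda_1,g^\top\Lambda_2)=(\alpha g'^\top,\beta g'^\top).$$
Hence $fg^\top$ lies in the kernel. ∎

## Appendix B. Proof of Theorem IV.1

Steps 1–4 treat $n_x=1$, Step 5 extends the example to all $n_x$, and Step 6 concludes.

**Step 1: Two diagonal tasks.** Take $A=1$, $B=e_1^\top$, $C=e_1$, $F=-e_1$, and $L=-e_1^\top$. Then $\Sigma=\{0\}$ and
$$U=\begin{bmatrix}z^{-1}e_1^\top\\I-z^{-1}e_1e_1^\top\end{bmatrix},\qquad Z=\begin{bmatrix}z^{-1}e_1&I-z^{-1}e_1e_1^\top\end{bmatrix}.$$
Choose the base weights
$$(W_1,V_1,Q_1,R_1)=(6,I,I,I),$$
$$(W_2,V_2,Q_2,R_2)=\big(8,\operatorname{diag}(1,\ldots,n_y),3I,\operatorname{diag}(1,\ldots,n_u)\big).$$
With $\sigma=2-z-z^{-1}$, we have
$$\Gamma_1=\operatorname{diag}(\sigma+1,1,\ldots,1),\qquad \Gamma_2=\operatorname{diag}(\sigma+3,2,\ldots,n_u),$$
$$\Lambda_1=\operatorname{diag}(\sigma+6,1,\ldots,1),\qquad \Lambda_2=\operatorname{diag}(\sigma+8,2,\ldots,n_y).$$
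Thus $\mathbb H$ multiplies entry $(a,b)$ by a scalar $h_{ab}$. For $a,b\ge2$, these scalars are as follows.

| Entry | Multiplier | Zeros in $\sigma$ |
|---|---|---|
| $(1,1)$ | $2(\sigma^2+9\sigma+15)$ | $(-9\pm\sqrt{21})/2$ |
| $(a,1)$ | $\sigma+6+a(\sigma+8)$ | $-8+2/(a+1)$ |
| $(1,b)$ | $\sigma+1+b(\sigma+3)$ | $-3+2/(b+1)$ |
| $(a,b)$ | $1+ab$ | none |

These $n_u+n_y$ zeros are distinct and negative, and each corresponds to one $z\in(0,1)$. They account for all $d$ zeros of $\delta$ in the disk.

Add a third task
$$(W_3,V_3,Q_3,R_3)=\big(1,\ I+\mathbf{11}^\top,\ sI,\ s(I+\mathbf{11}^\top)\big).$$
Condition (4), analytic dependence, and Lemma III.2 use positivity only through $\mathbb H\succ0$ on the circle. They therefore hold for all small real $s$.

Let $s$ and the first two tasks' weights range over a small ball around $s=0$ and the base weights. The zeros $z_1,\ldots,z_d$ remain simple and depend analytically on these parameters. So do the residues $\mathcal R_l$ of $\Phi_\star$, since they solve the Vandermonde system $(\Phi_\star)_t=\sum_l\mathcal R_lz_l^{t-1}$, $1\le t\le d$.

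**Step 2: The zeros of $h_{11}$ are poles.** At the base point, $\mathcal G$, and hence $\Theta_\star$, is supported on entry $(1,1)$. So $\Phi_\star$ is supported on the block from $(w,v_1)$ to $(x,u_1)$. Its poles lie among the zeros $z_1,z_2$ of $h_{11}$. The scalar loop equations show that this block equals
$$\begin{bmatrix}(1+T)/(z-1)&T\\T&(z-1)T\end{bmatrix},$$
where $T$ is strictly proper. Stability forces $T(1)=-1$.

Evaluating entry $(1,1)$ of (4) at $z=0$ gives $-2T(0)=0$. Thus $T$ is nonzero and vanishes at both $0$ and $\infty$, so it has at least two poles. Therefore
$$T(z)=\frac{c_0z}{(z-z_1)(z-z_2)},\qquad c_0\ne0,$$
and $\mathcal R_1,\mathcal R_2\ne0$. Moreover, for $\rho\in(0,1)\setminus\{z_1,z_2\}$,
$$\frac{c_0}{T(\rho)}-\frac{c_0}{T(1/\rho)}=(1-z_1z_2)(\rho-\rho^{-1})\ne0. \tag{6}$$

**Step 3: No other residue vanishes identically on $s=0$.** Let $\rho\in(0,1)$ be the zero of $h_{j1}$, with $j\ge2$. Vary the weights in the direction $\dot R_2=-\dot R_1=e_1e_j^\top+e_je_1^\top$, and let $\theta$ be the derivative of $(\Theta_\star)_{j1}$. This function is rational and stable.

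Differentiate entry $(j,1)$ of (4) and use $-(z-1)^2=z\sigma$. This gives
$$f:=h_{j1}\theta+zT(\sigma+8)-zT(\sigma+6)=h_{j1}\theta+2zT\in\mathcal H_2^\perp .$$
So $f$ is analytic in the closed disk and $f(0)=0$. Its formula shows that it is also analytic outside the disk and grows at most linearly. Hence $f=c_1z$ for a constant $c_1$.

Evaluating at $1/\rho$, where $h_{j1}$ vanishes, gives $c_1=2T(1/\rho)$. If $\theta$ were analytic at $\rho$, we would also have $c_1=2T(\rho)$, contradicting (6). So $\theta$ has a pole at $\rho$.

Suppose the residue belonging to $\rho$ vanished identically along this variation. The partial fraction expansion would then make $\dot\Phi_\star$ analytic at $\rho$. The constant one-sided inverses of $U,Z$ would do the same for $\dot\Theta_\star$, a contradiction.

For the zero of $h_{1k}$, with $k\ge2$, use $\dot V_2=-\dot V_1=e_1e_k^\top+e_ke_1^\top$. The forcing term in entry $(1,k)$ is $zT(\sigma+3)-zT(\sigma+1)=2zT$, and the same argument applies.

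Hence some two-task instance has all $d$ residues nonzero, and so $\deg\Phi_\star\ge d$.

**Step 4: The third task gives full rank.** Fix a zero $z_0$ of $h_{jk}$ in the disk. Every other $h_{ab}(z_0)$ is nonzero. So the kernel at the perturbed zero is spanned by a matrix $X$ that is analytic in the parameters and normalized by $X_{jk}=1$.

Vary only $s$, and write $\Gamma_3=s\Gamma'$. Then $X=e_je_k^\top+O(s)$. For $a\ne j$ and $b\ne k$, the equation $\mathbb H[X]=0$ gives
$$X_{ab}=-s\,\frac{\Gamma'_{aj}\,(\Lambda_3)_{kb}}{h_{ab}}\bigg|_{z_0}+O(s^2). \tag{7}$$
The Schur complement of the entry $X_{jk}$ has the same expansion. The off-diagonal entries of $\Gamma'$ and $\Lambda_3$ are $1$, $1-z_0$, or $1-z_0^{-1}$, all of which are nonzero.

Write $h_{ab}=(\Gamma_1)_{aa}(\Lambda_1)_{bb}(1+\alpha_a\beta_b)$, where
$$\alpha_1=\frac{\sigma+3}{\sigma+1},\qquad \beta_1=\frac{\sigma+8}{\sigma+6},\qquad \alpha_a=a,\quad\beta_b=b\quad(a,b\ge2).$$
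Up to nonzero row and column factors, the leading term of (7) is the Cauchy matrix $[(1+\alpha_a\beta_b)^{-1}]_{a\ne j,\,b\ne k}$.

Its row parameters are distinct: $\alpha_1$ occurs only if $j\ne1$, in which case $\sigma\in(-8,-7)$ and $\alpha_1\in(0,1)$. Its column parameters are distinct too: $\beta_1$ occurs only if $k\ne1$, in which case $\sigma\in(-3,-2)$ and $\beta_1\in(1,2)$. By Cauchy's determinant formula, the matrix has rank $m-1$. Therefore $X$ has rank $m$ for small $s\ne0$.

For each zero, we now have a residue entry and an $m\times m$ minor of $X$ that are analytic and not identically zero on the ball. Choose a point with $s>0$ at which none of these finitely many functions vanishes. By Lemma III.2, this three-task instance has $\deg\Phi_\star=dm$.

For $N>3$, replace the third task by $N-2$ copies with cost matrices divided by $N-2$. The minimizer is unchanged.

**Step 5: Arbitrary state dimension.** Write $n=n_x$. Let $A$ be the cyclic shift, with $Ae_a=e_{a+1}$ for $a<n$ and $Ae_n=e_1$. Take $B=e_1e_1^\top$ and $C=e_1e_n^\top$, which gives a minimal plant. Replace each scalar $W_i$ by $(W_i/n)I$ and keep the other weights.

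The last coordinate $\bar x$ of the state satisfies
$$\bar x_{t+n}=\bar x_t+u_{1,t}+\bar w_t,\qquad \bar w_t=\sum_{a=1}^nw_{a,t+a-1},$$
and $\bar w$ is white with variance $W_i$.

The substitution $z\mapsto z^n$ preserves doubly coprime factorizations. So the achievable maps from $(\bar w,v)$ to $(\bar x,u)$, which determine the costs, are $\Phi^0(z^n)+U(z^n)\Theta(z)Z(z^n)$. The substitution also preserves $\mathcal H_2^\perp$. Hence $\Theta_\star(z^n)$ satisfies the optimality condition, and the new optimum is $K_\star(z^n)$.

By the Smith–McMillan form, the substitution multiplies the order by $n$. It also turns the $n_u+n_y$ distinct nonzero closed-loop poles into $d$ distinct nonzero poles. In every dimension and for each $N\ge2$, we thus have a minimal instance whose order is at least the claimed value and whose polynomial $\delta$ has $2d$ distinct zeros.

**Step 6: All instances.** By Step 5, the discriminant of $\delta$ is not identically zero on $\Omega$. Minimal instances with simple zeros are therefore dense. For these, Lemmas III.2 and III.3 give
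$$\deg\operatorname{vec}\Phi_\star\le d,\qquad \deg\Phi_\star\le dm,\qquad\text{and }\ \deg\Phi_\star\le d\ \text{ if }N=2 .$$
Each inequality states that certain Hankel minors vanish, so it extends to all of $\Omega$ by continuity. Lemma III.1 now gives the upper bounds on order and history.

Finally, a Hankel minor of the maximal size is nonzero at the instance of Step 5. It is real-analytic on the connected set $\Omega$, so it is nonzero on an open set of full measure. ∎

## Appendix C. Proof of Theorem V.1

We encode a system of matrix equations in three tasks. The idea comes from the representation theory of flags, where two flags have finitely many relative positions but three may have continuous families of them [11]. No result from that theory is used.

**Step 1: Equations that generate a long delay.** Put $\zeta=z^{-k}$ and $\ell=kn^2$. Let $S$ be the $n\times n$ shift with $Se_a=e_{a+1}$ for $a<n$ and $Se_n=0$. Consider
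$$\begin{aligned}(I-\zeta S)X_1-\zeta e_1e_n^\top X_2S^\top&=\zeta e_1e_1^\top,\\ X_1-X_2&=0,\\ X_3-SX_4S^\top-e_1e_n^\top X_1e_ne_1^\top&=0,\\ X_3-X_4&=0.\end{aligned} \tag{8}$$

The map $\mathcal N(X)=SX+e_1e_n^\top XS^\top$ shifts the entries of $\operatorname{vec}X$ by one position. It is a contraction with $\mathcal N^{n^2}=0$. The map $X\mapsto SXS^\top$ is a contraction whose $n$th power vanishes. The unique solution of (8) is therefore
$$(X_1^\circ)_{ab}=(X_2^\circ)_{ab}=\zeta^{a+n(b-1)},\qquad X_3^\circ=X_4^\circ=z^{-\ell}I .$$

Suppose instead that each equation holds up to an error of $\mathcal H_2$ norm at most $r$. The first two give $\|(I-\zeta\mathcal N)(X_1-X_1^\circ)\|_2\le2r$. The Neumann series then yields $\|X_1-X_1^\circ\|_2\le2n^2r$. The last two equations similarly give
$$\|X_3-z^{-\ell}I\|_2\le n(2r+2n^2r)\le4n^3r. \tag{9}$$

**Step 2: One equation with a block-diagonal unknown.** Each unknown occurs at most once in each line of (8). So the left side of line $e$ has the form $\sum_{j=1}^4\mathcal L_{ej}X_j\mathcal M_{je}$, with $\mathcal L_{ej}$ affine in $\zeta$ and $\mathcal M_{je}$ constant. Both factors are zero for absent terms.

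Introduce twelve more unknowns $X_5,\ldots,X_{16}$, one for each ordered pair $(e,f)$ of distinct elements of $\{1,2,3,4\}$. For the index $j$ assigned to $(e,f)$, set $\mathcal L_{ej}=\mathcal M_{jf}=I$, and set its other blocks to zero. This defines $\mathcal L=\mathcal L_0+\zeta\mathcal L_1$ of size $4n\times16n$ and $\mathcal M$ of size $16n\times4n$.

Let $X=\operatorname{diag}(X_1,\ldots,X_{16})$ and $Y=\operatorname{diag}(e_1e_1^\top,0,0,0)$. The diagonal blocks of
$$\mathcal LX\mathcal M=\zeta Y \tag{10}$$
are exactly (8), and each off-diagonal block determines its own extra unknown.

Summing squared block norms gives $\|\mathcal L\|^2\le24$ on the circle and $\|\mathcal M\|^2\le21$, so both operator norms are at most $5$. Selecting four of the added block rows gives a matrix $\mathcal M^-$ with $\mathcal M^-\mathcal M=I$ and $\|\mathcal M^-\|=1$.

The solution $X^\circ$ of (10) is a polynomial in $\zeta$ of degree at most $n^2+1$, with no constant term. Its first four blocks have joint norm at most $2n$, so the others have joint norm at most $50n$. Hence $\|X^\circ\|_2\le51n$.

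**Step 3: The plant and the tasks.** Let the state be $(x^0,\ldots,x^k)$, with each block in $\mathbb R^{32n}$. Apart from noise, the plant is
$$x^0_{t+1}=u_t,\qquad x^{j+1}_{t+1}=x^j_t\quad(0\le j<k),\qquad y_t=(x_t^0,x_t^k).$$
It is controllable and observable. Split $x^0=(\xi,\eta)$ and $u=(u^\xi,u^\eta)$ into halves, and split each half into sixteen blocks of size $n$.

We first use semidefinite weights, with costs defined by (2). There is no measurement noise, and process noise enters only through $\xi_t=u^\xi_{t-1}+\omega_t$. With $\tau=6\cdot124^2n^6/\varepsilon$, the tasks are as follows.

| Task | Covariance of $\omega_t$ | Stage cost |
|---|---|---|
| 1 | $\operatorname{diag}(\tau^{-2b}I_n)_{b=1}^{16}$ | $\sum_{a=1}^{16}\tau^{2a-1}\lVert\eta_{a,t}\rVert^2+\tau^{33}\lVert u_t^\xi\rVert^2$ |
| 2 | $\operatorname{diag}(\tau^{2b}I_n)_{b=1}^{16}$ | $\sum_{a=1}^{16}\tau^{-2a-1}\lVert\eta_{a,t}\rVert^2$ |
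| 3 | $\mathcal M\mathcal M^\top$ | $\tau\lVert\mathcal L_0\eta_t+\mathcal L_1\eta_{t-k}-Y\mathcal M^-\xi_{t-k}\rVert^2$ |

Here $(\xi_{t-k},\eta_{t-k})$ stands for $x_t^k$, so every stage cost has the form $y_t^\top Qy_t+u_t^\top Ru_t$.

For a stabilizing controller, write the closed-loop maps from $\omega$ to $\xi$ and $\eta$ as $I+\Psi$ and $\Xi$. The three costs are
$$\begin{aligned}\bar J_1&=\sum_{a,b}\tau^{2(a-b)-1}\|\Xi_{ab}\|_2^2+\sum_{a,b}\tau^{33-2b}\|\Psi_{ab}\|_2^2,\\ \bar J_2&=\sum_{a,b}\tau^{2(b-a)-1}\|\Xi_{ab}\|_2^2,\\ \bar J_3&=\tau\,\|\mathcal L\,\Xi\,\mathcal M-\zeta Y\mathcal M^-(I+\Psi)\mathcal M\|_2^2.\end{aligned} \tag{11}$$

**Step 4: A good controller.** Let $K^\circ$ set $u^\xi=0$ and obtain $u^\eta$ by applying the causal filter $zX^\circ$ to the measurement of $\xi$. This is a lifted controller with history $k(n^2+1)$. It is stabilizing, because it is a finite impulse response filter of a signal that it does not influence.

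This controller gives $\Psi=0$ and $\Xi=X^\circ$. Hence
$$\bar J_1=\bar J_2\le(51n)^2/\tau\le\varepsilon/2,\qquad \bar J_3=0 .$$

**Step 5: Controllers of small order.** Take any stabilizing $K$, and define $r_0\ge0$ by $\bar J_1+\bar J_2+\bar J_3=\tau r_0^2$. Let $X$ be the block-diagonal part of $\Xi$. By (11), each of $\|\Xi-X\|_2$, $\|\Psi\|_2$, and the norm in $\bar J_3$ is at most $r_0$. Therefore
$$\|\mathcal LX\mathcal M-\zeta Y\|_2\le r_0+25r_0+5r_0=31r_0 ,$$
and (9) gives
$$\|X_3-z^{-\ell}I\|_2\le124n^3r_0. \tag{12}$$

Now suppose $\deg K\le kn^3/4$. Since $n\ge16$, we also have $n_x\le64nk\le kn^3/4$. The Markov parameters of $X_3$ form a subblock of those of $\Phi$, shifted by one step. So its Hankel matrix has rank at most $n_x+\deg K\le\ell n/2$.

The leading $\ell\times\ell$ block Hankel matrix of $z^{-\ell}I$ is a permutation matrix of size $\ell n$. By the Eckart–Young theorem, its squared Frobenius distance from the corresponding matrix of $X_3$ is at least $\ell n/2$. Each Markov parameter occurs at most $\ell$ times, so
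$$\|X_3-z^{-\ell}I\|_2^2\ge n/2\ge1 .$$
Together with (12), this yields
$$\tfrac13(\bar J_1+\bar J_2+\bar J_3)\ge\frac{\tau}{3\cdot124^2n^6}=\frac2\varepsilon .$$

**Step 6: Positive definite weights.** Add $\varrho I$ to every $W_i,V_i,Q_i,R_i$, where $0<\varrho\le1$. The cost (2) is monotone in each weight, so the lower bound of Step 5 persists.

The dimensions, the norms of the weights, and the $\mathcal H_2$ norm of the response of $K^\circ$ are all bounded by a fixed polynomial in $nk/\varepsilon$. By bilinearity, the costs of $K^\circ$ increase by at most $\varrho$ times such a polynomial. Taking $\varrho=(nk/\varepsilon)^{-c}$, with a sufficiently large absolute constant $c$, gives $J_i(K^\circ)\le\varepsilon$ and the stated eigenvalue bounds.

Thus $0\le J_i^\star\le\varepsilon$, which proves statement 1. Every controller in statement 2 has average gap at least $2/\varepsilon-\varepsilon\ge1/\varepsilon$. Finally, a lifted controller with $p\le kn^2/128$ has order at most $32np\le kn^3/4$. ∎

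## Appendix D. Proof of Theorem V.2

Use the index $0$ for the reference task. Choose $F$ and $L$ as its LQR and Kalman predictor gains. The Riccati identities [8, Chapter 21] make $\Gamma_0$ and $\Lambda_0$ constant positive definite matrices.

Equip $\mathcal H_2$ with the inner product $\langle X,X'\rangle_0=\langle\Gamma_0X\Lambda_0,X'\rangle$, and define
$$\mathcal T X=\tfrac1N\,\Gamma_0^{-1}P_+\big(\mathbb H[X]\big)\Lambda_0^{-1}.$$
This operator is self-adjoint. Its spectrum lies in $[1,\kappa^2]$, because $\Gamma_0\preceq\Gamma_i\preceq\kappa\Gamma_0$ and $\Lambda_0\preceq\Lambda_i\preceq\kappa\Lambda_0$ on the circle. Viewing costs as functions of the Youla parameter,
$$\hat J(\Theta)-\hat J(\Theta_\star)=\langle\Theta-\Theta_\star,\mathcal T(\Theta-\Theta_\star)\rangle_0 .$$

Let $\Theta_0$ minimize the reference cost $J_0$. By (2),
$$\hat J(\Theta_0)\le\kappa^2J_0(\Theta_0)\le\kappa^2J_0(\Theta_\star)\le\kappa^2\hat J(\Theta_\star).$$
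The rescaled Chebyshev polynomial $f_j$ of degree $j$ satisfies $f_j(0)=1$ and $|f_j|\le2\big(\frac{\kappa-1}{\kappa+1}\big)^j$ on $[1,\kappa^2]$ [12]. Hence
$$\Theta_j:=\Theta_\star+f_j(\mathcal T)(\Theta_0-\Theta_\star)$$
satisfies the claimed cost bound.

It remains to bound its denominator. Let $\chi=\chi_{A_F}\chi_{A_L}$, which has degree $2n_x$. Both $\chi\mathbb H$ and $\chi\mathcal G$ are analytic in the closed disk. For a rational function without poles on the circle, $P_+$ preserves the principal parts inside the disk and removes all other poles. Therefore $\mathcal T$ maps a function with denominator $\chi^a$ to one with denominator $\chi^{a+1}$.

By (4), $\mathcal T\Theta_\star$ has denominator $\chi$. The same condition for the reference task shows that $\Theta_0$ does too. Since $f_j(0)=1$, the parameter $\Theta_j$ is a linear combination of $\mathcal T^a\Theta_0$ for $0\le a\le j$ and $\mathcal T^a\Theta_\star$ for $1\le a\le j$. It therefore has denominator $\chi^{j+1}$.

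By (3), its closed-loop response has denominator $\chi^{j+2}$. Lemma III.1 then gives a lifted controller with history $2n_x(j+2)+1$. ∎
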